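# Superposed Spike Coding: The Optimal Asymptotic Rate of Reset-Free Tracking at Unbounded Fan-in

Claude

*Autonomous unpublished manuscript*

## Abstract

A spiking neural network (SNN) that runs on a data stream without reset should (i) follow its input when the input moves and (ii) keep gaining precision when it rests. We determine how well both can be done at once. Time is discrete, spikes are bounded integers, and a postsynaptic neuron sees only the sum of its incoming spike trains. We require an error of at most $\varepsilon(d)$ plus a constant times the distance travelled by the inputs in the last $d$ steps, for all large $d$ simultaneously and uniformly in the fan-in.

We prove that $\varepsilon(d)=\exp(-cd/\ln d)$ is achievable for every $c<1/2$ and for no $c>1/2$. The impossibility covers all causal neuron models and decoders, including randomized ones, so exponential convergence is ruled out. The matching construction uses binary spikes and a linear decoder, and is faster than every additive step-size schedule. It also converts feedforward networks with bounded activations and locally Lipschitz operators. These settle to error $\epsilon$ in $O(\ln\frac1\epsilon\ln\ln\frac1\epsilon)$ steps as $\epsilon\to0$, with an absolute leading constant. The results are asymptotic, and the construction assumes a shared clock, exact arithmetic and unbounded neuron memory.

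## 1. Introduction

SNNs communicate through short discrete pulses, which makes them attractive for low-power inference on sensors that are always on. ANN-to-SNN conversion builds an SNN from a trained artificial neural network (ANN) by encoding each activation in a spike train. Oh & Lee (2024) showed that a converted neuron is an iterative optimizer whose spikes carry its updates. This view led them to a sign gradient descent (signGD) neuron that supports nonlinearities beyond ReLU.

The same view exposes a conflict. A neuron with diminishing step sizes can converge, but it reacts more slowly the longer it has run. A neuron with a constant step size stays responsive, but it has an error floor. Oh & Lee (2024) met this conflict within a single inference: deep layers receive accurate inputs late, and layer normalization needs different step sizes for different input scales. Oh & Lee (2026) met it on streams. They proved that integrate-and-fire (IF) neurons cannot guarantee tracking, whereas contractive networks of leaky (LIF) neurons track up to a floor of order $1/\tau_m$, where $\tau_m$ is the membrane time constant.

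We therefore ask how fast *any* spiking neuron can converge if it must also stay responsive. The obstacle is that synapses add. A single neuron could announce a change with an escape symbol and then send binary digits. When many neurons do this at unrelated times, coarse digits of one are added to fine digits of another.

We measure a code by its *profile* $\varepsilon(d)$. For every large $d$, the error must be at most $\varepsilon(d)$ plus a constant times the path length of the inputs over the last $d$ steps. The constants may not depend on the fan-in. Our contributions are as follows.

1. **A universal limit.** With bounded integer spikes, no neurons and no decoder of their sum attain $\exp(-cd/\ln d)$ for $c>1/2$ (Theorem 4.1).
2. **A matching neuron.** Every $c<1/2$ is attained with binary spikes and a linear decoder (Theorem 5.4). Signed spikes, bounded bursts, randomness and nonlinear decoding therefore cannot improve the constant $1/2$.
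3. **The exact power of schedules.** Deterministic neurons with additive step-size schedules, the type of code used by the signGD neuron, attain a nonincreasing profile $\varepsilon\le1$ if and only if $\sum_d d^{-2}\ln(1/\varepsilon(d))<\infty$ (Theorem 4.3). This excludes the optimal profile.
4. **Conversion of deep networks.** A fixed family of codes converts feedforward networks with activations in $[0,1]$ and locally Lipschitz operators. The settling time has the optimal order as the error tends to zero, and its leading constant does not depend on depth or width (Theorem 5.5).

The constructions need a shared clock, and the optimal one needs exact arithmetic and unbounded memory. We make no claim about its performance at practical precisions.

## 2. Related Works

**ANN-to-SNN conversion.** Rate coding (Rueckauer et al., 2017), few-spike coding (Stöckl & Maass, 2021), signed schedule coding (Oh & Lee, 2024) and differential coding (Huang et al., 2025) start a computation at a known time. With a known start, binary expansion gives exponentially small error. In our setting changes are unannounced and no target precision is fixed.

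**Spiking inference on streams.** Predictive spike coding (Boerlin et al., 2013) and sigma-delta networks (O'Connor & Welling, 2017) transmit corrections to a running estimate. One-bit sigma-delta quantization is exponentially accurate in the oversampling ratio when the scheme is chosen for that ratio (Güntürk, 2003). The closest work is Oh & Lee (2026), whose Corollary 2.4 bounds the tracking error of LIF networks. Their impossibility result concerns the IF neuron. Ours concerns all neurons.

**Coding theory.** Our tools have classical sources.

- A sum of $n$ independent bounded integer variables has at most $\frac12\ln n+O(1)$ nats of entropy. This underlies the bounds for coin weighing (Erdős & Rényi, 1963) and the adder channel (Chang & Weldon, 1979).
- Writing a large integer into the top Walsh coefficient of a Boolean function is the idea behind optimal weighing designs (Lindström, 1965; Bshouty, 2009; see also Alon & Vu, 1997).
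- Kraft-type budgets across scales appear in priority encoding (Albanese et al., 1996) and universal restarts (Luby et al., 1993).
- We also use error feedback (e.g., Karimireddy et al., 2019) and the digit pipelining of on-line arithmetic (Trivedi & Ercegovac, 1977).

To our knowledge, the reduction from tracking to the adder channel, the infinite superposition in Lemma 5.1 and the resulting sharp rate are new.

## 3. Preliminaries

Time is $t=1,2,\dots$. A *stream* is a sequence $x(t)\in[0,1]$, with $x(t)=0$ for $t\le0$. Its *jump* at time $t$ is $|x(t)-x(t-1)|$. Its recent path length is

$$V_dx(t)=\sum_{\tau=t-d+1}^{t}|x(\tau)-x(\tau-1)|.$$

A *neuron* is any causal map from a stream to a spike train. Thus $s(t)$ may depend on $t$ and on $x(1),\dots,x(t)$ in an arbitrary way.

**Definition 3.1. (Achievable profile)** A *pooling circuit* of fan-in $n$ consists of $n$ neurons and a decoder. Neuron $i$ reads a stream $x_i$ and emits $s_i(t)\in\{-q,\dots,q\}$. The decoder outputs $z(t)$, an arbitrary causal function of the current $I(t)=\sum_i s_i(t)$. All of them may share a random seed that is independent of the streams.

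A profile $\varepsilon$ is *achievable* if there are constants $q,C,d_0$ such that, for every $n$, some circuit satisfies

$$\mathbb E\Big|z(t)-\frac1n\sum_{i=1}^n x_i(t)\Big|\le\varepsilon(d)+C\max_iV_dx_i(t)\tag{1}$$

for all streams and all $t\ge d\ge d_0$. It is *weakly achievable* if (1) is required only when $\max_iV_dx_i(t)=0$.

This is the task of converting one average-pooling unit. The neurons may differ from one another, so bounded integer synaptic weights and synaptic delays are included.

A *linear code* decodes $y(t)=\sum_{\tau\le t}K(t,\tau)s(\tau)$ with a fixed kernel $K$, possibly adding a fixed function of $t$. A neuron with a linear code *tracks with profile $\varepsilon$* if, for some $C$ and $d_0$,

$$|y(t)-x(t)|\le\varepsilon(d)+C\,V_dx(t)\qquad\text{for all streams and all }t\ge d\ge d_0.\tag{2}$$

Applying the kernel to a current $\sum_iw_is_i$ recovers $\sum_iw_iy_i$ for any real weights. Hence (2) implies (1) for every fan-in. Rate, exponential moving average (EMA) and signed schedule coding are all linear codes.

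## 4. Limits of Reset-Free Neuronal Dynamics

### 4.1 Theoretical Analysis

We begin with the limit that applies to every neuron model. All proofs are in Appendix B.

**Theorem 4.1.** *Let $\varepsilon(d)=\exp(-cd/\ln d)$.*

*(a) If $\varepsilon$ is achievable, then $c\le1/2$.*

*(b) If $\varepsilon$ is weakly achievable, then $c\le\ln2$.*

*In particular, no profile $e^{-cd}$ with $c>0$ is even weakly achievable.* (Proof at B.1)

Two familiar families of codes stop short of this limit. The first consists of time-invariant filters, such as the EMA code of the LIF neuron. The following is a short consequence of a theorem of Szegő and Helson.

**Proposition 4.2.** *Let $K(t,\tau)=k(t-\tau)$ with $\sum_u|k(u)|<\infty$. If $s$ is a binary spike train and $\sum_{\tau\le t}K(t,\tau)s(\tau)$ converges as $t\to\infty$, then the limit is a rational multiple of $\sum_uk(u)$.* (Proof at B.2)

Such a filter can thus converge to only countably many values, whatever neuron drives it.

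The second family consists of the *additive schedule codes*

$$y(t)=y(t-1)+\mu(t)+\eta(t)s(t),\qquad y(0)=0,\quad s(t)\in\{0,1\},\tag{3}$$

where $\mu$ and $\eta$ are arbitrary real sequences fixed in advance. Signed schedule coding is the case $\eta=-2\mu$.

**Theorem 4.3.** *Let $\kappa(d)\ge0$ be nondecreasing. Some deterministic neuron with an additive schedule code tracks with profile $e^{-\kappa}$ if and only if*

$$\sum_d\frac{\kappa(d)}{d^2}<\infty.$$

*In that case one can take $C=1$, $\mu=0$ and*

$$s(t)=\mathbb H\Big(\operatorname{sgn}(\eta(t))\,\big(x(t)-y(t-1)\big)-|\eta(t)|\Big),\tag{4}$$

*where $\mathbb H$ is the Heaviside function with $\mathbb H(0)=1$.* (Proof at B.3)

Rule (4) is signGD on $\frac12(y-x)^2$ in which a scheduled step is skipped if it points the wrong way or would overshoot. With a suitable schedule it attains $\exp(-d/\ln^2d)$. No additive schedule attains $\exp(-cd/\ln d)$ for any $c>0$.

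### 4.2 Interpretation

Write $\kappa=\ln(1/\varepsilon)$. The digits between precisions $\kappa(u)$ and $\kappa(u+du)$ must be replaceable within $u$ steps. They therefore need a standing rate of $\kappa'(u)\,du/u$. For $\kappa(u)=cu/\ln u$, the rates of all scales up to $d$ add up to about $c\ln\ln d$.

A schedule gives each time step to essentially one scale, so its total rate is bounded. A summed current can do better. There are about $\ln d$ scales, and different presynaptic neurons can work at different scales. Their sum carries up to about $\frac12\ln\ln d$ nats per step. This explains the constant $1/2$, and shows that an optimal code must let many scales share the same time steps.

## 5. Superposed Neuronal Dynamics

### 5.1 Single Neuron

Our design has two parts. First, we place infinitely many virtual channels, called *bands*, on one binary spike train. Fine bands are invisible to coarse ones, and the total rate diverges. Second, we give coarse bands priority and repair the interference they cause by error feedback.

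**Lemma 5.1. (Superposition)** *There are numbers $\gamma<1/2$ arbitrarily close to $1/2$ for which the following exist. For each band $b=1,2,\dots$ there are an even block length $N_b$ dividing $N_{b+1}$, an integer $Q_b\ge2$, a linear functional $\ell_b$ on $\mathbb R^{N_b}$, and words $W_b(p)\in\{0,1\}^{N_b}$ for the integers $|p|\le Q_b$, such that:*

*(i) $\ell_b$ and $W_b(p)$ are supported on the positions with the same parity as $b$, and $\ell_b(W_b(p))=p$.*

*(ii) If $b<b'$, then $\ell_b$ vanishes on each of the $N_{b'}/N_b$ consecutive pieces of length $N_b$ of any word $W_{b'}(p)$.*

*(iii) As $b\to\infty$, we have $N_b=\Theta(b^3)$, $\ln Q_b=\Theta(b^2)$, $\|\ell_b\|_1\le Q_be^{O(\ln^2b)}$, and*

$$\sum_{b'\le b}\frac{\ln Q_{b'}}{N_{b'}}=(\gamma+o(1))\ln b.$$

(Proof at B.4)

The *blocks* of band $b$ are the time intervals $((i-1)N_b,\,iN_b]$. We use *registers* $r=1,2,\dots$ with step sizes $\eta_1>\eta_2>\cdots$ tending to zero. Each band in use owns a consecutive range of registers. A fixed periodic timetable assigns each of its blocks $B$ to one of these registers, denoted $r(B)$. Appendix B.5 specifies the step sizes and the timetable.

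**Definition 5.2. (Superposed schedule coding)** The decoded value is

$$y(t)=\sum_b\ \sum_{\substack{\text{blocks }B\text{ of band }b\\ \text{ending before }t}}\eta_{r(B)}\,\ell_b(s|_B).$$

The sum is finite, and it defines a linear code.

**Definition 5.3. (Superposed neuronal dynamics)** Each register has an integer buffer, initially zero. The *read errors* $e_b(t)$ are zero unless set below. At time $t$ the neuron performs four stages.

1. *Integration.* Put $\Delta(t)=x(t)-x(t-1)+\sum_be_b(t)$. Expand $|\Delta(t)|=\sum_rk_r\eta_r$ greedily, with integers $k_r\ge0$. Add the *digit* $\operatorname{sgn}(\Delta(t))k_r$ to buffer $r$.
2. *Loading.* For each block $B$ that starts at $t$, remove the content $p_B$ of buffer $r(B)$. The band is *active* during $B$ if $p_B\ne0$.
3. *Firing.* Among the active bands with the parity of $t$, take the smallest, $b$. Emit the current symbol of its word $W_b(p_B)$. If there is no such band, emit $0$.
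4. *Feedback.* For each block $B$ of a band $b$ that ends at $t$, set $e_b(t+1)=\eta_{r(B)}\big(p_B-\ell_b(s|_B)\big)$.

**Theorem 5.4.** *For every $c<1/2$ there are a choice of parameters and a number $d_0$ such that the neuron of Definition 5.3 satisfies*

$$|y(t)-x(t)|\le\exp\Big(-\frac{cd}{\ln d}\Big)+2\,V_dx(t)$$

*for every stream, every $t$ and every $d\ge d_0$.* (Proof at B.5)

Together with Theorem 4.1, this gives

$$\sup\big\{c:\ \exp(-cd/\ln d)\text{ is achievable}\big\}=\tfrac12 .$$

### 5.2 Deep Networks

Consider a feedforward ANN with units at depths $0,\dots,L$, the inputs having depth $0$. A unit $v$ applies a map with values in $[0,1]$ to one or more operands. Each operand is an affine function of the activations at one smaller depth, so skip connections enter as separate operands. Write $F_v$ for the resulting function of the presynaptic activations. We assume it is defined for all real arguments.

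To convert the network, we give all neurons of the same depth the same code. Each operand is decoded linearly from its summed current. The neuron of unit $v$ then encodes the stream $x_v(t)=F_v(y(t))$, where $y(t)$ lists the decoded presynaptic values. Input neurons encode the input streams.

Let $x^*$ be the vector of true activations at some input. We call the network *$\Lambda$-stable at $x^*$* if

$$|F_v(y)-x_v^*|\le\Lambda\|y-x^*\|_\infty$$

for every non-input unit $v$ and every $y$, with the norm taken over the units that $v$ reads. Since $F_v$ is bounded, this holds for some $\Lambda\ge1$ whenever every operator is Lipschitz near its true operands. After scaling and clipping to $[0,1]$, examples include ReLU, GELU, max pooling, products, softmax, and layer normalization at nonzero variance.

**Theorem 5.5.** *Fix $\delta\in(0,1)$. There are binary neurons with linear codes, one for each depth and independent of the network, with the following property. For all $L$ and $\Lambda$ there is $\epsilon_0(\delta,L,\Lambda)>0$ such that the following holds for $\epsilon<\epsilon_0$.*

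*Suppose a network of depth $L$ is $\Lambda$-stable at $x^*$, and every input stream has stayed within $\epsilon$ of its value in $x^*$ during the last*

$$\Big\lceil12\,\ln\frac1\epsilon\,\ln\ln\frac1\epsilon\Big\rceil$$

*steps. Then $|y_v-x_v^*|\le\epsilon^{1-\delta}$ for every unit $v$, whatever happened earlier.* (Proof at B.6)

The threshold $\epsilon_0$ does not depend on the width. By Theorem 4.1(b), no conversion with this uniformity can replace the window by $o(\ln\frac1\epsilon\ln\ln\frac1\epsilon)$, even for one average-pooling unit.

## 6. Comparison with Prior Works

| Neuron and code | Behavior $d$ steps after an unannounced change |
|---|---|
| IF, any decoder (Oh & Lee, 2026) | No lag bound that holds over the whole stream |
| LIF with EMA (Oh & Lee, 2026) | Geometric decay to a floor $O(1/\tau_m)$ |
| Any summable time-invariant filter | Converges for only countably many values (Proposition 4.2) |
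| Additive schedules | $e^{-\kappa(d)}$ if and only if $\sum\kappa(d)/d^2<\infty$ (Theorem 4.3) |
| Superposed schedule coding | $e^{-cd/\ln d}$ for any chosen $c<1/2$ (Theorem 5.4) |
| Any pooling circuit, uniformly in fan-in | No $c>1/2$ (Theorem 4.1) |

The last three rows refer to tracking in the sense of (1) and (2).

The difference also shows on drifting inputs. Suppose the target moves by at most $\sigma$ per step. The LIF bound of Oh & Lee (2026) is at least $\max\{1/\tau_m,(\tau_m-1)\sigma\}$, which has order $\sqrt\sigma$ for the best $\tau_m$. Taking $d$ of order $\ln\frac1\sigma\ln\ln\frac1\sigma$ in Theorem 5.4 gives a single neuron the error $O(\sigma\ln\frac1\sigma\ln\ln\frac1\sigma)$ as $\sigma\to0$, without knowledge of $\sigma$. On the other hand, their neuron is far simpler than ours, and their theorem covers contractive recurrent networks.

## 7. Conclusion

A spiking neuron can both track and converge. When spike trains are summed and the guarantee must hold for every fan-in, the best profile is $\exp(-cd/\ln d)$ with threshold $c=1/2$. Time-invariant filters and additive schedules fall short of it, while superposed binary spikes approach it with a linear decoder. The same order is attained by converted feedforward networks with bounded activations and locally Lipschitz operators.

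## Appendix A. Discussions & Future Works

**Scope of the limit.** Theorem 4.1 concerns one circuit that serves all precisions. If a precision $2^{-k}$ is fixed in advance, repeating one sweep from B.3 reaches it in $4k$ steps. The theorem also does not apply to a neuron that observes each synapse separately.

**Hardware.** The threshold $d_0$ in Theorem 5.4 is very large, and our codes assume that no spike is lost. Rule (4) is the more practical design. It needs one state variable and a stored schedule.

**Open cases.** We do not decide the endpoint $c=1/2$. For weak achievability, the threshold lies between $1/2$ and $\ln2$. The constant $12$ in Theorem 5.5 is not optimized.

## Appendix B. Mathematical Proofs

### B.1 Proof of Theorem 4.1

Assume $c>0$. Entropies $H$ are in nats, and $\xi$ is the shared seed. We use two standard bounds for an integer random variable $Z$:

$$H(Z)\le\tfrac12\ln\big(2\pi e(\operatorname{Var}Z+\tfrac1{12})\big),\qquad H(Z)\le\mathbb E|Z|+\ln\sum_{k\in\mathbb Z}e^{-|k|}\le\mathbb E|Z|+1 .$$

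The first follows by adding an independent uniform variable and using the Gaussian entropy bound. The second is Gibbs' inequality. By rounding, the second implies:

$$\text{if } M \text{ is an integer variable and } \mathbb E|M-\hat M|\le1,\text{ then } H(M\mid\hat M)\le3.\tag{5}$$

Feed the circuit independent random streams $x_1,\dots,x_n$ on $[1,T]$, each with finitely many possible values. Given $\xi$, the spikes $s_1(t),\dots,s_n(t)$ are independent and each has variance at most $q^2$. With $\mathbf I=(I(1),\dots,I(T))$, the chain rule gives

$$\sum_{j=1}^n\big[H(x_j)-H(x_j\mid\mathbf I,x_1,\dots,x_{j-1},\xi)\big]\le H(\mathbf I\mid\xi)\le T\big(\tfrac12\ln n+O_q(1)\big).\tag{6}$$

Let $z_j$ be the output that the circuit would produce if $x_1,\dots,x_{j-1}$ were replaced by zero streams. The key observation is that $z_j$ is a function of $(\mathbf I,x_1,\dots,x_{j-1},\xi)$. To compute it, subtract from $\mathbf I$ the actual spike trains of the first $j-1$ neurons, add their responses to the zero stream, and run the decoder.

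**(a)** Fix $h>0$ and $d_*\ge\max(d_0,3)$. Put

$$d_j=\lceil d_*e^{hj}\rceil,\qquad\kappa_j=\frac{cd_j}{\ln d_j},\qquad u_j=n(C+2)e^{-\kappa_j}\qquad(j\ge1),$$

and $\kappa_0=0$. Split time into epochs of length $d_j+1$. On each epoch let $x_j=u_jM$, where $M$ is drawn afresh and uniformly from $\{0,\dots,\lfloor e^{-\kappa_{j-1}}/u_j\rfloor\}$. Then

$$H(M)\ge\kappa_j-\kappa_{j-1}-\ln(n(C+2)).$$

Let $t$ be the last step of an epoch of $x_j$, so that $V_{d_j}x_j(t)=0$. For $i>j$, the stream $x_i$ takes values in $[0,e^{-\kappa_j}]$ and changes at most once in $d_j$ steps. Hence (1) gives

$$\mathbb E|nz_j(t)-x_j(t)|\le n(1+C)e^{-\kappa_j}+ne^{-\kappa_j}=u_j .$$

By (5), each epoch adds at most $3$ to the conditional entropy of $x_j$ in (6). Take $T$ to be a common multiple of the epoch lengths. Then

$$\sum_{j=1}^n\frac{\kappa_j-\kappa_{j-1}-\ln(n(C+2))-3}{d_j+1}\le\tfrac12\ln n+O_q(1).$$

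As $j\to\infty$, we have $(\kappa_j-\kappa_{j-1})/(d_j+1)\sim c(1-e^{-h})/(hj)$. Also $\sum_j1/d_j\le1/(d_*(e^h-1))$. Dividing by $\ln n$ and letting $n\to\infty$ gives

$$c\,\frac{1-e^{-h}}{h}-\frac1{d_*(e^h-1)}\le\frac12 .$$

Let $d_*\to\infty$ and then $h\to0$.

**(b)** Fix an integer $d_*\ge\max(d_0,3)$. Put $d_j=2^jd_*-1$, $\kappa_j=cd_j/\ln d_j$ and $u_j=2ne^{-\kappa_j}$. Use epochs of length $2^{j+1}d_*$. Let $x_j$ be $0$ on the first half of each epoch and $u_jM$ on the second, with $M$ drawn afresh and uniformly from $\{0,\dots,\lfloor1/u_j\rfloor\}$.

Every $x_i$ with $i>j$ is constant on such an epoch. At the ends $t_1,t_2$ of its two halves, we thus have $V_{d_j}x_i=0$ for all $i\ge j$. So $n(z_j(t_2)-z_j(t_1))$ estimates $u_jM$ with mean error at most $u_j$. Now (5) and (6) give

$$\sum_{j=1}^n\frac{\kappa_j-\ln(2n)-3}{2^{j+1}d_*}\le\tfrac12\ln n+O_q(1).$$

Since $\kappa_j/(2^{j+1}d_*)\sim c/(2j\ln2)$, it follows that $c/(2\ln2)-1/(2d_*)\le1/2$. Let $d_*\to\infty$. ∎

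### B.2 Proof of Proposition 4.2

We use the Szegő–Helson theorem (Helson, 1983; see also Borichev et al., 2018). It states that a two-sided sequence with finitely many values is periodic if its spectrum is not the whole circle. Equivalently, it is periodic if its convolution with some nonzero summable sequence vanishes.

Assume $k\ne0$, extend it by zero to negative arguments, and let $x$ be the limit. By compactness, some sequence of shifts of $s$ tending to infinity converges pointwise to a sequence $s'\in\{0,1\}^{\mathbb Z}$. Dominated convergence gives $k*s'\equiv x$. The first difference of $k$ is nonzero and summable, and it annihilates $s'$. So $s'$ is periodic. Averaging over a period shows that $x$ equals $\sum_uk(u)$ times the mean of $s'$, and this mean is rational. ∎

### B.3 Proof of Theorem 4.3

**Sufficiency.** A *sweep of depth $k$* is the list of step sizes $2^{-1},-2^{-1},\dots,2^{-k},-2^{-k}$.

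Under (4), $y$ moves only toward the current input and never passes it. In particular, $y$ stays in $[0,1]$. Fix the window $(t-d,t]$, and let $X$ be the smallest interval containing the input values on it. Its length is at most $V_dx(t)$, and $\operatorname{dist}(y,X)$ does not increase during the window.

If this distance is at most $2^{1-i}$ before the two steps $\pm2^{-i}$, then it is at most $2^{-i}$ after them, whatever steps are interleaved. So if the window contains a whole sweep of depth $k$ as a subsequence, then

$$|y(t)-x(t)|\le2^{-k}+V_dx(t).$$

Let $k_j=1+\lceil\kappa(2^{j+1})/\ln2\rceil$. The hypothesis gives $\sum_jk_j2^{-j}<\infty$. Choose $j_0$ with $\sum_{j\ge j_0}8k_j2^{-j}\le1$. For $j\ge j_0$, let $p_j$ be the largest power of two not exceeding $2^j/(4k_j)$. Then $\sum_{j\ge j_0}1/p_j\le1$.

By Kraft's inequality there is a prefix-free code with lengths $\log_2p_j$. Reading its words as low-order bits gives disjoint residue classes modulo $p_j$. Repeat the sweep of depth $k_j$ on class $j$, and put $\eta=0$ elsewhere. Every window of length $d\in[2^j,2^{j+1})$ contains a whole sweep of depth $k_j$, and $2^{-k_j}\le e^{-\kappa(d)}$.

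**Necessity.** Put $d_j=2^jd_0$ and $\kappa_j=\kappa(d_j)$. For $j\ge1$, call a time $t$ *$j$-useful* if

$$\frac{e^{-\kappa_j}}{d_j+1}<|\eta(t)|\le4(C+2)e^{-\kappa_{j-1}}.\tag{7}$$

Fix $\tau>d_j$. Consider the streams that equal $0$ before $\tau$ and a constant $u\in[0,e^{-\kappa_{j-1}}]$ from $\tau$ on. Their spikes agree before $\tau$. By (2) with window $d_{j-1}$, all of them have $|y(t)|\le(C+2)e^{-\kappa_{j-1}}$ for $t\ge\tau-1$. By (3), their spikes therefore also agree at every time that violates the upper bound in (7).

Suppose two of these streams give the same spikes at the $j$-useful times of $[\tau,\tau+d_j]$. Their outputs at time $\tau+d_j$ then differ by at most $e^{-\kappa_j}$. By (2), their values of $u$ differ by at most $3e^{-\kappa_j}$.

Thus every such interval contains at least $(\kappa_j-\kappa_{j-1}-\ln3)/\ln2$ times that are $j$-useful.

Call $j$ *good* if $\kappa_j-\kappa_{j-1}\ge\ln(4(C+2)(d_j+1))$. If $i<j<k$ and $j$ is good, then the ranges (7) for $i$ and $k$ are disjoint. So each time is useful for at most two good indices. Comparing densities gives

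$$\sum_{j\text{ good}}\frac{\kappa_j-\kappa_{j-1}-\ln3}{d_j+1}\le2\ln2 .$$

The other indices have $\kappa_j-\kappa_{j-1}=O(j)$. Hence $\sum_j(\kappa_j-\kappa_{j-1})/d_j<\infty$. Exchanging the order of summation gives $\sum_j\kappa_j/d_j<\infty$, and monotonicity gives $\sum_d\kappa(d)/d^2<\infty$. ∎

### B.4 Proof of Lemma 5.1

We first split a binary stream into $m$ binary child streams with almost no loss of symbols, while also extracting several integer readouts. We then repeat the split on every child.

**Step 1: frames.** Fix $g\ge3$ and $m=2^g$. A *frame* is a vector in $\mathbb R^m$, viewed as a function on $\{0,1\}^g$. For $\alpha\subseteq\{1,\dots,g\}$, let

$$\chi_\alpha(z)=(-1)^{\sum_{i\in\alpha}z_i},\qquad\hat f(\alpha)=\frac1m\sum_zf(z)\chi_\alpha(z).$$

For $\alpha\ne\emptyset$, define the binary frames

$$A_\alpha=\frac{1-\chi_\alpha}2,\qquad B_\alpha=\mathbf 1[z_i=0\text{ for all }i\in\alpha]=2^{-|\alpha|}\sum_{\beta\subseteq\alpha}\chi_\beta .$$

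Put $A_\emptyset=1$ and $B_\emptyset=0$. The frames $A_\alpha$ and $B_\alpha$ have disjoint supports, and the $A_\alpha$ form a basis.

Define a linear map $S$ by $SA_\alpha=-B_\alpha$. Then $S\chi_\emptyset=0$, and

$$S\chi_\alpha=2^{1-|\alpha|}\sum_{\beta\subseteq\alpha}\chi_\beta\qquad(\alpha\ne\emptyset).\tag{8}$$

So $S$ is triangular with eigenvalues in $[0,1]$, and $\|S^t\|=O(t^{m-1})$. All constants below may depend on $g$.

**Step 2: children.** A parent block consists of frames $\phi_1,\dots,\phi_{M+1}$. Its decoder computes

$$f_0=0,\qquad f_t=\phi_t+Sf_{t-1}.$$

For $t\le M$, the $t$-th symbol of child $\alpha$ is the coefficient of $A_\alpha$ in $f_t$. This decoding is linear, with sup-norm operator norm $O(M^m)$.

To send bits $u_1,\dots,u_M$ through a single child $\alpha$, put $u_0=u_{M+1}=0$ and

$$\phi_t=u_tA_\alpha+u_{t-1}B_\alpha.\tag{9}$$

These frames are binary, and induction gives $f_t=u_tA_\alpha$. So child $\alpha$ receives its bits, all other children receive zeros, and $f_{M+1}=0$.

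**Step 3: readouts.** Let $|\alpha|\ge2$ and $R=2^{|\alpha|-1}$. By (8), composition with $S$ preserves the span of the functionals $f\mapsto\hat f(\beta)$ with $\beta\supseteq\alpha$. It acts triangularly on this span, and the diagonal entry $1/R$ occurs only at $\beta=\alpha$. Hence there is a functional

$$w_\alpha(f)=2^{|\alpha|}\hat f(\alpha)+\sum_{\beta\supsetneq\alpha}c_{\alpha\beta}\hat f(\beta)\qquad\text{with}\qquad w_\alpha\circ S=w_\alpha/R .$$

Define readout $\alpha$ of the block as

$$R^Mw_\alpha(f_{M+1})=\sum_{t=1}^{M+1}R^{t-1}w_\alpha(\phi_t).$$

Its norm is $O(R^M)$, and it vanishes on every block of the form (9).

Suppose a binary frame $\phi$ depends only on the coordinates in $\alpha$. Then $w_\alpha(\phi)=\sum_{z\in\{0,1\}^\alpha}\phi(z)\chi_\alpha(z)$, which can be any integer in $[-R,R]$. By base-$R$ expansion, blocks of such frames give readout $\alpha$ any integer value $p$ with $|p|\le Q:=R^M$. Fix one such block for each $p$ as its word.

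These frames are annihilated by $w_{\alpha'}$ whenever $\alpha'\not\subseteq\alpha$. So if we list the readouts by decreasing $|\alpha|$, each readout vanishes on the words of all later ones.

**Step 4: recursion.** Form an infinite $m$-ary tree whose root carries the physical bit stream. At each node of generation $i$, apply Steps 2 and 3 block by block with $M=M_i$, where

$$M_0=m,\qquad M_{i+1}=m^2M_i-1 .$$

A block of generation $i+1$ has $m(M_{i+1}+1)=m^3M_i$ symbols, so it occupies exactly $m^3$ parent blocks. A block of generation $i$ therefore spans $m(m+1)m^{3i}$ root positions. Also,

$$M_im^{-2i}\to M_\infty:=m-\frac1{m^2-1}.$$

A *link* is a node together with one of its readouts. Its words are carried to the root by repeated use of (9), so they remain binary. Its functional is the readout composed with the decoders along the path from the root. Since decoding inverts (9), the functional takes the value $p$ on the word for $p$.

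Order the links by generation, then by node, then by decreasing $|\alpha|$. An earlier functional vanishes on each aligned piece of a later word. There are three cases.

- The links are at the same node. This is Step 3.
- The later node is a descendant of the earlier one. The earlier node then sees blocks of the form (9).
- The nodes lie below different children of their last common ancestor. The earlier node then receives zeros.

**Step 5: counting.** A link with index $j$ in generation $i$ has $j=\Theta(m^i)$. Its length is $\Theta(j^3)$, and $\ln Q=\Theta(j^2)$. Its functional has norm at most

$$O(Q)\prod_{i'<i}O(M_{i'}^m)=Qe^{O(\ln^2j)}.$$

Since $\sum_{|\alpha|\ge2}(|\alpha|-1)=mg/2-m+1$, the sum of $\ln Q/\text{length}$ over generation $i$ is

$$\frac{m^iM_i\,(mg/2-m+1)\ln2}{m(m+1)m^{3i}}\ \longrightarrow\ \gamma\ln m,\qquad\gamma:=\frac{M_\infty}{m+1}\cdot\frac{g/2-1+1/m}{g}.$$

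The first $j$ links thus have total rate $(\gamma+o(1))\ln j$. Moreover $\gamma<1/2$, and $\gamma\to1/2$ as $g\to\infty$.

Finally, run one copy of the tree on the odd time steps and another on the even ones. Bands $2j-1$ and $2j$ are the two copies of link $j$. Each has half the rate of the link, so (i)–(iii) follow. ∎

### B.5 Proof of Theorem 5.4

**Step 1: parameters.** Take bands from Lemma 5.1, and write $c_b=\ln Q_b/N_b=\Theta(1/b)$. Fix $h\in(0,1]$ and $a$ with $1<a\gamma<4/3$. We also carry a parameter $\lambda\in[1/2,1]$ for use in B.6. All estimates are uniform in $\lambda$.

Define

$$J_0=1,\qquad n_b=\lceil ac_bJ_{b-1}\rceil,\qquad J_b=J_{b-1}+n_b .$$

We have $J_b\ge\prod_{b'\le b}(1+ac_{b'})=b^{a\gamma+o(1)}$, so $c_bJ_{b-1}\to\infty$. Rounding is therefore negligible, and

$$n_b=(a+o(1))c_bJ_{b-1}\to\infty,\qquad J_b=b^{a\gamma+o(1)},\qquad J_b/J_{b-1}\to1 .$$

*Class* $j$ is the interval $(e^{h(j-1)},e^{hj}]$. It belongs to band $b$ if $J_{b-1}<j\le J_b$, in which case $j>b$. We use only the bands $b\ge b_0$, for a large $b_0$ chosen below.

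Put $\omega_b=\ln Q_b-b^{3/2}$. Split class $j$ of band $b$ into

$$\nu_j=\big\lceil(e^{hj}-e^{h(j-1)})/\omega_b\big\rceil$$

equal parts. Each part is a register of that class and band. Let $\kappa_1<\kappa_2<\cdots$ be the right endpoints of all these parts, and let $\kappa_0$ be the first left endpoint. Set

$$\eta_r=e^{-\lambda(\kappa_r-\kappa_0)},\qquad D_r=\lceil ae^h\kappa_r\ln\kappa_r\rceil .$$

For $r$ in band $b$ we have $b=O(\ln\kappa_r)$. Hence $\kappa_r-\kappa_{r-1}=O(\ln^2\kappa_r)$.

The blocks of band $b$ go to its $n_b$ classes in rotation. The blocks of a class go to its registers in increasing cyclic order. A register of class $j$ is thus visited with period

$$P_j=N_bn_b\nu_j=(a+o(1))(1-e^{-h})\,je^{hj}.\tag{10}$$

A bar denotes the value at the last register of a band. So $\bar\kappa_b=e^{hJ_b}$, and $\bar\eta_b$ and $\bar D_b$ are defined likewise. Put

$$G_b=\bar\eta_{b-1}\big(Q_b+\|\ell_b\|_1\big)=\bar\eta_{b-1}e^{O(b^2)} .$$

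Choose $b_0$ so that the following hold for every $b\ge b_0$, every class $j$ of band $b$, and every register $r$ of that class:

- **(C1)** $P_j+N_b\le D_r$, $\ 2D_r\le e^{b^{3/2}}$, and $1\le\kappa_r-\kappa_{r-1}\le\omega_b\le\kappa_{r-1}$.
- **(C2)** $N_{b+2}\le\bar D_b$ and $3\bar D_b\le\bar D_{b+1}$.
- **(C3)** $\sum_{b'\ge b_0}6\bar D_{b'}G_{b'+2}/\bar\eta_{b'}\le1$.

Such a choice is possible. The first inequality in (C1) follows from (10), from $e^{hj}\le e^h\kappa_r$, and from $(e^h-1)/h<e^h$. The second follows from $\ln D_r=O(J_b)=O(b^{4/3})$. The rest of (C1) and (C2) hold because $\bar\kappa_b\ge e^{hb}$ and $\bar\kappa_{b+1}/\bar\kappa_b\to\infty$. The same two facts give $G_{b+2}/\bar\eta_b\le e^{-\bar\kappa_{b+1}/3}$ for large $b$, which yields (C3).

We record two consequences:

$$\sum_{b'\ge b+2}G_{b'}\le\frac{\bar\eta_b}6,\qquad\qquad\sum_{r>\rho}D_r\eta_{r-1}=O(\kappa_\rho^2\eta_\rho).\tag{11}$$

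The first follows from (C3). The second holds because $D_r=O(\kappa_{r-1}^2)$ and consecutive $\kappa_r$ differ by at least $1$.

**Step 2: the neuron is well defined.** We show by induction on time that $|\Delta(t)|\le2$ and that every loaded integer satisfies $|p_B|\le Q_b$.

While $|\Delta|\le2$, each digit satisfies $k_r\eta_r\le2\eta_{r-1}$. A buffer collects at most $D_r$ digits between visits. So (C1) gives $|p_B|\le2D_re^{\omega_b}\le Q_b$. It follows that $|e_b(t)|\le G_b$ for $b>b_0$.

The read errors also have the following property.

**(F1)** *If $e_b(t)\ne0$, then some band $b'\le b-2$ is active at some time in $[t-N_b,t-1]$.*

Suppose not, and let $B=[t-N_b,t-1]$ be the block in question. Every band with index at least $b$ has a single block containing $B$. So the same band, if any, fires on all positions of $B$ with the parity of $b$. If it is $b$, then $\ell_b(s|_B)=p_B$ by Lemma 5.1(i). Otherwise $p_B=0$, and $\ell_b(s|_B)=0$ by Lemma 5.1(ii). In both cases $e_b(t)=0$.

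In particular $e_{b_0}=e_{b_0+1}=0$. By (11), $|\Delta|\le1+1/6$, which closes the induction.

**Step 3: the error is a sum of recent digits.** A digit entered by time $t$ is *outstanding* at $t$ if the block that carries it has not ended before $t$. This includes digits still in a buffer. Its *value* is the digit times $\eta_r$. By (C1), a digit of register $r$ can be outstanding at $t$ only if it was entered in $(t-D_r,t]$.

Summing the definition of $\Delta$ gives

$$\sum_{\tau\le t}\Delta(\tau)=x(t)-y(t)+\sum_{B\text{ ended before }t}\eta_{r(B)}p_B .$$

The left side is the total value of all digits entered. Hence $x(t)-y(t)$ is exactly the total value of the outstanding digits. By (11), the registers beyond $\rho$ contribute $O(\kappa_\rho^2\eta_\rho)$ to it. Thus, for every $\rho$,

$$|x(t)-y(t)|\le\sum_{\tau\in(t-D_\rho,t]}|\Delta(\tau)|+O(\kappa_\rho^2\eta_\rho).\tag{12}$$

**Step 4: every read error traces back to a much larger jump.** If band $b'$ is active, one of its registers has a nonzero outstanding digit. So $|\Delta|\ge\bar\eta_{b'}$ at some time in the last $\bar D_{b'}$ steps. With (F1) and (C2), this gives:

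**(F2)** *If $e_b(t)\ne0$, then $|\Delta(\tau)|\ge\bar\eta_{b-2}$ for some $\tau\in(t-2\bar D_{b-2},t)$.*

We next prove the following by induction on $b\ge b_0$.

**(F3)** *If $|\Delta(t)|\ge\bar\eta_b$, then $x$ has a jump of at least $\bar\eta_b/2$ in $(t-\bar D_b,t]$.*

Suppose the jump at $t$ itself is smaller than $\bar\eta_b/2$. By (11), $e_{b'}(t)\ne0$ for some $b'\le b+1$. This is impossible if $b=b_0$. If $b>b_0$, then (F2) gives $|\Delta(\tau)|\ge\bar\eta_{b-1}$ for some $\tau\in(t-2\bar D_{b-1},t)$. The induction hypothesis gives a jump of at least $\bar\eta_{b-1}/2$ in $(t-3\bar D_{b-1},t]$. Now use (C2).

Combining (F2) and (F3), every time with $e_b\ne0$ comes fewer than $3\bar D_{b-2}$ steps after a jump of at least $\bar\eta_{b-2}/2$.

**Step 5: conclusion.** Let $\rho$ lie in a band $b\ge b_0+2$. Since $\bar D_{b-2}=o(\bar D_{b-1})$,

$$d_\rho:=D_\rho+3\bar D_{b-2}=(ae^h+o(1))\kappa_\rho\ln\kappa_\rho .$$

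Write $V=V_{d_\rho}x(t)$. We split the sum in (12) into three parts.

- The jumps of $x$ contribute at most $V$.
- Let $b_0+2\le b'\le b$. The last $d_\rho$ steps contain at most $2V/\bar\eta_{b'-2}$ jumps of size at least $\bar\eta_{b'-2}/2$. By Step 4, the errors $e_{b'}$ contribute at most $6\bar D_{b'-2}G_{b'}V/\bar\eta_{b'-2}$. By (C3), all these bands together contribute at most $V$.
- The bands beyond $b$ contribute at most $D_\rho(G_{b+1}+\bar\eta_b/6)\le\eta_\rho e^{O(\ln^2\kappa_\rho)}$.

Therefore

$$|x(t)-y(t)|\le2V_{d_\rho}x(t)+e^{-(\lambda-o(1))\kappa_\rho},$$

where $o(1)$ refers to $\rho\to\infty$ and is uniform in $t$ and in the stream.

Take $\lambda=1$. Given a large $d$, let $\rho$ be the largest register with $d_\rho\le d$. Since $\kappa_{\rho+1}/\kappa_\rho\to1$,

$$\kappa_\rho=\frac{1+o(1)}{ae^h}\cdot\frac d{\ln d}.$$

For $c<1/2$, choose $\gamma$ close to $1/2$, $a$ close to $1/\gamma$ and $h$ small, so that $1/(ae^h)>c$. The theorem follows. ∎

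### B.6 Proof of Theorem 5.5

Use B.5 with $\gamma>0.49$, $a=2.05$ and $h=1$. At depth $l$ take

$$\lambda_l=1-\frac{\delta\,l}{2(l+1)},$$

and write $\eta_r^{(l)}$ for the resulting step sizes. All depths share one timetable, and deeper layers have more slowly decaying step sizes. Constants below depend only on $\delta$, $L$ and $\Lambda$.

Let $[\tau,T]$ be the window in the theorem. Let $\rho$ be the largest register with $e^{-\kappa_\rho}\ge4\epsilon$. Then $\kappa_\rho\sim\ln(1/\epsilon)$ as $\epsilon\to0$.

Call a neuron *$r$-quiet from $t'$* if no nonzero digit of its registers $1,\dots,r$ is outstanding at any time in $[t',T]$. By Step 3 of B.5, such a neuron of depth $l$ satisfies

$$|y_v(t)-x_v(t)|=O\big(\kappa_r^2\eta_r^{(l)}\big)\qquad\text{on }[t',T].\tag{13}$$

**Step 1: quiet neurons give steady targets.** We claim that the following holds for all $r\le\rho$ above some constant. If every neuron of depth less than $l$ is $(r-1)$-quiet from $t'\ge\tau$, then every stream $x_v$ of depth $l$ has all its jumps in $(t',T]$ smaller than $\eta_r^{(l)}/2$.

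For $l=0$ this follows from $\epsilon<\eta_r^{(0)}/4$. For $l\ge1$, apply (13) and $\Lambda$-stability depth by depth. On $[t',T]$ this gives

$$|x_v(t)-x_v^*|=O\big(\epsilon+\kappa_{r-1}^2\eta_{r-1}^{(l-1)}\big)\le e^{-(\lambda_{l-1}-o(1))\kappa_r}.$$

Since $\lambda_{l-1}>\lambda_l$, this is below $\eta_r^{(l)}/4$ for large $r$. The claim follows.

**Step 2: start.** Fix a band $b_1$ so large that Step 1 applies from its last register $r_0$ on, and so that $(n_b-1)N_b\ge N_{b+1}$ for all $b>b_1$. For small $\epsilon$ we have $\rho>r_0$.

Suppose all neurons of depth less than $l$ are $r_0$-quiet from $t'\ge\tau$. By Step 1 and (F3), a neuron of depth $l$ has $|\Delta(t)|<\eta_{r_0}^{(l)}$ on $[t'+\bar D_{b_1},T]$. It is therefore $r_0$-quiet from $t'+2\bar D_{b_1}$. By induction on depth, all neurons are $r_0$-quiet from

$$t_{r_0}=\tau+2(L+1)\bar D_{b_1}=\tau+O(1).$$

**Step 3: all layers advance together.** Let $r_0<r\le\rho$, with $r$ in band $b$. Suppose all neurons are $(r-1)$-quiet from $t_{r-1}$.

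Their bands up to $b-1$ are then inactive on $[t_{r-1},T]$. By (F1), the read errors of all bands up to $b+1$ vanish on $[t_{r-1}+N_{b+1},T]$. On that interval, Step 1 and (11) give

$$|\Delta(t)|<\eta_r^{(l)}/2+\eta_r^{(l)}/6<\eta_r^{(l)}$$

for every neuron of every depth $l$. So no new nonzero digit enters the registers $1,\dots,r$.

Consider the first block assigned to $r$ that starts at or after $t_{r-1}+N_{b+1}$, and let $t_r$ be the step after it ends. All neurons are $r$-quiet from $t_r$.

**Step 4: total time.** If $r$ is the first register of class $j$, then $t_r-t_{r-1}\le P_j+N_b+N_{b+1}$.

For each later register of the class, its next block starts $(n_b-1)N_b\ge N_{b+1}$ steps after $t_{r-1}$. Hence $t_r-t_{r-1}=n_bN_b$.

Class $j$ therefore takes at most $(2+o(1))P_j$ steps. Let $j^*$ be the class of $\rho$, so that $e^{j^*}\le e\kappa_\rho$. By (10),

$$t_\rho-\tau\le(2a+o(1))(1-e^{-1})\sum_{j\le j^*}je^j\le(2ea+o(1))\,\kappa_\rho\ln\kappa_\rho .$$

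Since $2ea<12$, we have $t_\rho\le T$ for small $\epsilon$. Finally, (13) and $\Lambda$-stability give

$$|y_v(T)-x_v^*|=O\big(\epsilon+\kappa_\rho^2\eta_\rho^{(L)}\big)\le\epsilon^{\lambda_L-o(1)}\le\epsilon^{1-\delta}$$

for every unit $v$, because $\lambda_L>1-\delta/2$. ∎
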